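# A Randomized Derivative-Free Descent Method of Subexponential Complexity for Well-Conditioned Uniform P Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear complementarity problem in $n$ variables for a uniform P-function with modulus $\mu$ and Lipschitz constant $L$. Neither differentiability nor monotonicity is assumed. We give a randomized derivative-free method that, knowing $L$ and $\mu$ and using exact arithmetic, halves the natural residual at every iteration. An iteration takes an expected number of $(2L/\mu)^{O(\sqrt n)}$ function evaluations. When $L/\mu$ is polynomial in $n$, this is $\exp(O(\sqrt n\log n))$, which appears to be the first subexponential bound for the class. The method nests Metropolis walks along a homotopy. Positivity of the principal minors makes the Jacobian determinant log-convex along that homotopy, and as a result the costs of the walks telescope.

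**Keywords:** complementarity problems, uniform P-functions, derivative-free methods, linear convergence, evaluation complexity, random walks

## 1. Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem NCP($F$) [5, 7] asks for $x\in\Re^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

We assume only that $F$ is a Lipschitz continuous *uniform P-function* [19]: for all $x,y\in\Re^n$,

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad \max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2, \tag{2}$$

where $L,\mu>0$ are known. We call $K:=L/\mu$ the condition number. Dividing $F$ by $L$ does not change the solutions, so we take $L=1$ unless stated otherwise.

Progress is measured by the *natural residual* $r(x):=\min\{x,F(x)\}$, or by the *implicit Lagrangian* [16]

$$M_\alpha(x):=\langle x,F(x)\rangle+\frac1{2\alpha}\left(\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2\right).$$

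**THEOREM 1** *(See [16, 13]) The zeros of $r$ are the solutions of NCP($F$). For $\alpha>1$ and all $x$,*
$$\alpha^{-1}(\alpha-1)\|r(x)\|^2\le M_\alpha(x)\le(\alpha-1)\|r(x)\|^2 .$$

Mangasarian and Solodov [17] proved that descent on $M_\alpha$ along the derivative-free direction of Yamashita and Fukushima [22] converges linearly when $F$ is strongly monotone and has a Lipschitz Jacobian; see also [21]. They asked whether the uniform P-property can replace strong monotonicity.

The direction itself has to change. Where $x>\alpha F(x)>0$, it is a positive multiple of $-F(x)$. It is therefore an ascent direction at such a point if $F(x)=(1,1)$ and $\nabla F(x)$ is the P-matrix with rows $(1,-4)$ and $(0,1)$. Linear convergence alone, on the other hand, is easy to obtain, since a grid search halves the residual with $(2K)^{O(n)}$ evaluations. What has to be determined is the cost of halving the residual.

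The elementary approaches are all exponential. Nested one-dimensional searches have depth $n$, and nested contraction iterations along a homotopy have depth a power of $K$. The complexity bounds of gradient and Newton methods involve the modulus of continuity of $\nabla F$, which (2) does not control. Smoothing $F$ by convolution is no remedy, because an average of P-matrices can be singular.

In this paper we show that an expected number of

$$(2K)^{C\sqrt n}$$

evaluations of $F$ suffices to halve the residual, where $C$ is an absolute constant (Theorem 4). The bound holds from every starting point and for every $F$ satisfying (2). It is subexponential in $n$ whenever $\log K=o(\sqrt n)$. We know of no earlier bound, deterministic or randomized, that is subexponential on this class when $K$ is an arbitrary polynomial in $n$. We do not obtain a polynomial bound in general, but we do for systems without local feedback cycles (Corollary 1).

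Better bounds are known under further assumptions. Interior-point methods apply to affine $F$ [12, 15], and to nonlinear $F$ under a scaled smoothness condition [10]. Fixed points of maximum-norm contractions can be found with polynomially many queries [4]. For general Lipschitz fixed-point problems the number of queries is exponential [9]. The combinatorial counterpart of the P-property is a unique sink orientation of the cube. There the bound $\exp(O(\sqrt n))$ of [8] requires acyclicity, and a superpolynomial lower bound has been proved [2].

Several tools are borrowed. Each of our walks is a form of simulated tempering [18]. We analyze it by the electrical method [14], in which the cost of a walk is bounded by a resistance times a total cost weight [3]. Walks on volume-preserving bi-Lipschitz images of convex sets are studied in [1], whereas our maps may distort volume exponentially. Annealing schedules of square-root length appear in [11], and [20] derives them from log-convexity of a partition function. In our setting every location and every scale has its own partition function, and the walks need not mix rapidly. The new step is a bound on the cost of each level by a local average of a ratio of determinants. Lemma 2 shows that such a bound passes from one level to the next.

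We shall use the following standard facts.

**THEOREM 2** *(See [5, 6])*

1. *If a square matrix $A$ satisfies $\max_i p_i(Ap)_i>0$ for all $p\neq0$, then all its principal minors are positive.*
2. *A Lipschitz map $G:\Re^n\to\Re^n$ is differentiable almost everywhere. If it is a bi-Lipschitz bijection, then $\int f(G(x))\,|\det\nabla G(x)|\,dx=\int f(y)\,dy$ for all measurable $f\ge0$.*

A bi-Lipschitz map of $\Re^n$ into itself is always onto, since its range is closed and, by invariance of domain, open.

As for notation, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the $\ell_1$ norm. In Section 2, Lipschitz constants refer to $|\cdot|$. Integrals without a stated domain are over the whole space, and $*$ denotes convolution. The letter $C$ denotes an absolute constant whose value may change from line to line.

## 2. Descent Method and Its Complexity

We work with a family of maps $G_u:\Re^n\to\Re^n$, $u\in[0,1]$. One *evaluation* at $x$ provides $G_u(x)$ for all $u$. For an integer $\Lambda\ge1$ and a number $D\geq0$, we require the following.

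- **(H1)** $\Lambda^{-1}|x-y|\le|G_u(x)-G_u(y)|\le\Lambda|x-y|$ for all $u,x,y$.
- **(H2)** $G_u-G_v$ is Lipschitz with constant $\Lambda|u-v|$.
- **(H3)** $G_0-I$ is Lipschitz with constant $1/2$.
- **(H4)** There are positive measurable functions $J_u$, $u\in[0,2]$, with $J_u=|\det\nabla G_u|$ almost everywhere for $u\le1$. For almost every $x$, the function $u\mapsto\ln J_u(x)$ is convex, nondecreasing and Lipschitz with constant $D$.

The first lemma shows that (2) provides such a family.

**LEMMA 1** *Let $F$ satisfy (2) with $L=1$, and put*

$$G_u(x):=x+t(u)\,r(x),\qquad t(u):=(32K^2)^u/(4K). \tag{3}$$

*Then $K\ge\sqrt n$, and (H1)–(H4) hold with $\Lambda=\lceil48K^3\rceil$ and $D=n\ln(32K^2)$. Moreover,*

$$\|r(x)-r(y)\|\ge\frac{\|x-y\|}K,\qquad \|G_u(x)-G_u(y)\|\ge\frac{1+t(u)}K\|x-y\|, \tag{4}$$

*and NCP($F$) has a unique solution $x^*$.*

**Proof:** Taking $x-y=(1,\dots,1)$ in (2) gives $n/K\le\sqrt n$.

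Let $p:=x-y\ne0$, $q:=F(x)-F(y)$ and $s:=r(x)-r(y)$. Each $s_i$ lies between $p_i$ and $q_i$. Hence $\|s\|\le\sqrt2\|p\|$ and $|s|\le\sqrt2K|p|$.

Take $i$ with $p_iq_i\ge\|p\|^2/K$. Both $|p_i|$ and $|q_i|$ are at most $\|p\|$, so both are at least $\|p\|/K$. It follows that $s_i$ has the sign of $p_i$ and that $|s_i|\ge\|p\|/K$. This proves (4). In particular, $r$ is a bijection and has exactly one zero.

On $[0,1]$ we have $1/(4K)\le t\le8K$ and $t'\le 8K\ln(32K^2)\le32K^2$. Together with the preceding estimates, this gives (H1)–(H3).

We have also shown that $\max_ip_is_i\ge\|p\|^2/K^2$. At a point where $r$ is differentiable, this inequality passes to $\nabla r(x)$, whose principal minors are therefore positive. Thus $\det(I+t\nabla r(x))$ is a polynomial in $t$ of degree $n$ with positive coefficients. The logarithm of such a polynomial is a convex function of $\ln t$ with slope in $[0,n]$. Hence (H4) holds for $J_u:=\det(I+t(u)\nabla r)$. □

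Fix a number of levels $\ell\ge1$, and let $\delta:=1/\ell$ and $d:=\lceil\delta D\rceil$. By (H4),

$$J_u\le J_{u+\delta}\le e^dJ_u\qquad(0\le u\le1). \tag{5}$$

Let $\varphi_\sigma(y):=(2\sigma)^{-n}e^{-|y|/\sigma}$ be the Laplace density, and let $\varphi_0$ be the point mass at the origin. If $\zeta\sim\varphi_\sigma$, then $\mathbb E|\zeta|=n\sigma$ and $\mathbb E\,e^{|\zeta|/(2\sigma)}=2^n$. We also have

$$\varphi_\sigma(y)\le e^{12}\varphi_{\sigma'}(y')\quad\text{if}\quad |y|\le4n\sigma,\ \ |y'-y|\le\sigma,\ \ |\ln(\sigma'/\sigma)|\le1/n. \tag{6}$$

Indeed, the logarithm of the ratio is $n\ln(\sigma'/\sigma)+(|y'|-|y|)/\sigma+|y'|(1/\sigma'-1/\sigma)\le1+1+10$.

A *local average* of level $u$ and scale $h>0$ is a function

$$b(x)=\int(\varphi_h*\varphi_\sigma)\big(G_u(x')-G_u(x)\big)\,J_{u+\delta}(x')\,dx',\qquad 0\le\sigma\le h. \tag{7}$$

By Theorem 2, $b(x)$ is a weighted mean of $J_{u+\delta}/J_u$ around $x$. Let $\mathcal B(v,h)$ be the set of finite convex combinations of local averages of scale $h$ and level at most $v$. These functions will serve as cost bounds. The third assertion below is what makes the costs telescope.

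**LEMMA 2** *Let $v\in[0,1]$ and $b\in\mathcal B(v,h)$. Then:*

1. *$1\le b\le e^d$.*
2. *$\ln b$ is Lipschitz with constant $\Lambda/h$.*
3. *If $w>0$ and $\ln w$ is Lipschitz with constant $1/(8n\Lambda h)$, then*
$$\int w\,b\,J_v\,dx\le4\int w\,J_{v+\delta}\,dx.$$

**Proof:** All three assertions are preserved by convex combinations, so let $b$ be given by (7) with $u\le v$. The first follows from (5). The second follows from (H1), since $\ln(\varphi_h*\varphi_\sigma)$ is Lipschitz with constant $1/h$.

For the third, let $\psi$ be the density of $hE+\sigma E'$, where the $2n$ components of $E$ and $E'$ are independent standard exponential variables. The difference of two such variables is Laplace distributed, so

$$(\varphi_h*\varphi_\sigma)(p-q)=\int\psi(y-p)\,\psi(y-q)\,dy .$$

Put $\kappa:=1/(8nh)$ and $\psi_i(y):=\psi(y)e^{i\kappa|y|}$ for $i=1,2$. Then

$$\int\psi_1\le\int\psi_2\le(1-2\kappa h)^{-2n}\le2 .$$

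Define

$$Z_t(y):=\int\psi_1(y-G_u(x))\,J_t(x)\,dx .$$

By (H4) and Hölder's inequality, $\ln Z_t(y)$ is convex in $t$. The numbers $v$ and $u+\delta$ lie in $[u,v+\delta]$, and their sum equals the sum of the endpoints. Also, $Z_u(y)=\int\psi_1\le2$ by Theorem 2. Therefore

$$Z_v(y)Z_{u+\delta}(y)\le Z_u(y)Z_{v+\delta}(y)\le2Z_{v+\delta}(y).$$

The logarithm of $\hat w:=w\circ G_u^{-1}$ is Lipschitz with constant $\kappa$. Using this in the first and last inequalities, we obtain

$$\begin{aligned}
\int w\,b\,J_v\,dx&=\int\Big(\int\psi(y-G_u(x))\,w(x)J_v(x)\,dx\Big)\Big(\int\psi(y-G_u(x'))\,J_{u+\delta}(x')\,dx'\Big)dy\\
&\le\int\hat w\,Z_vZ_{u+\delta}\,dy\ \le\ 2\int\hat w\,Z_{v+\delta}\,dy\ \le\ 2\Big(\int\psi_2\Big)\int w\,J_{v+\delta}\,dx .
\end{aligned}$$

This completes the proof. □

We next fix the parameters of the method. Let $C_0\ge1000$ be a sufficiently large absolute integer. None of the constants $C$ will depend on it. Put

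$$\Gamma:=C_0(d+n\Lambda),\quad m:=640n^2\Lambda^6\Gamma,\quad \beta:=\frac1{8n\Lambda^2},\quad\eta:=4ne^{-\Gamma},\quad S:=\lceil e^{\Gamma/8}\rceil .$$

Since $\ln m\le7n\Lambda+\ln\Gamma$, we have

$$m^22^ne^d\le e^{\Gamma/16},\qquad \eta\le\frac{\beta}{2\Lambda^2}. \tag{8}$$

For $k=0,\dots,\ell$, the procedure $\mathrm{MOVE}_k(\bar x,\xi,h)$ accepts a point $\bar x$, a scale $h>0$ and a displacement $\xi$ with $|\xi|\le\Gamma h$. It returns a point $x$ such that

$$|G_{k\delta}(x)-G_{k\delta}(\bar x)-\xi|\le\eta h. \tag{9}$$

For $k\ge1$, it uses the coordinates $z=H(x)$, where $H:=G_{(k-1)\delta}$, and *layers* $j=0,\dots,m$. These are defined by

$$\theta_j:=\min\{2j/m,1\},\qquad v_j:=(k-1+\theta_j)\delta,\qquad\sigma_j:=h\exp\big(-\Gamma(2j/m-1)_+\big),$$

$$R_j(x):=G_{v_j}(x)-G_{v_j}(\bar x)-\theta_j\xi,\qquad w_j(x):=A^{\theta_j}\varphi_{\sigma_j}(R_j(x)),$$

where $A\geq1$ is a parameter. The first half of the layers passes from level $k-1$ to level $k$. The second half tightens the tolerance.

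**ALGORITHM 1** ($\mathrm{MOVE}_k(\bar x,\xi,h)$) *Make an evaluation at $\bar x$.*

*If $k=0$, start from $x=\bar x$ and repeat $x\leftarrow x-(G_0(x)-G_0(\bar x)-\xi)$ until (9) holds.*

*If $k\ge1$, a trial with parameter $A$ consists of the following.*

1. *Draw $\zeta\sim\varphi_h$. Set $j:=0$, $z:=H(\bar x)+\zeta$ and $x:=\mathrm{MOVE}_{k-1}(\bar x,\zeta,h)$.*
2. *Make up to $S$ steps of the following kind. Choose $j'=j\pm1$ with equal probability. If $0\le j'\le m$, let $h':=\beta\sigma_{\max\{j,j'\}}$, draw $\zeta\sim\varphi_{h'}$, and set*
$$z':=z+\zeta,\qquad x':=\mathrm{MOVE}_{k-1}(x,\,z'-H(x),\,h');$$
*then replace $(j,z,x)$ by $(j',z',x')$ with probability $\min\{1,w_{j'}(x')/w_j(x)\}$.*

*After each step, the trial ends in success if $x$ satisfies (9), and otherwise ends in failure if $j=0$. It also fails if its steps run out, or if a call would violate the bound on the displacement.*

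*For each $A\in\{1,e,\dots,e^d\}$, run a sequence of independent trials. Interleave these $d+1$ sequences, one evaluation at a time, and return the first successful $x$.*

**ALGORITHM 2** *Use the family (3) with $\ell=\lceil\sqrt n\rceil$. Choose any $x^0\in\Re^n$. Given $x^i$, stop if $r(x^i)=0$. Otherwise set*

$$\xi^i:=-8K\,r(x^i),\qquad x^{i+1}:=\mathrm{MOVE}_\ell(x^i,\xi^i,|\xi^i|/n).$$

Only values of $F$ enter these algorithms. The determinants $J_u$ are never computed. The parameter $A$ is a guess for the local size of $J_{u+\delta}/J_u$. Since (9) is tested before a point is returned, randomness cannot produce a wrong answer.

We first analyze a trial whose inner calls are exact. This *ideal walk* $s_0,s_1,\dots$ has states $(j,z)$ and makes the moves of Step 2, with $x=H^{-1}(z)$ and $x'=H^{-1}(z')$. It has no limit on its length or its displacements. It is a Metropolis chain, reversible with respect to the measure $\pi$ that has density

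$$\pi_j(z):=w_j(H^{-1}(z))$$

on layer $j$. Its initial law is the restriction of $\pi$ to layer $0$, which has mass one. Let

$$B:=\{(m,z):|R_m(H^{-1}(z))|\le\eta h/2\},$$

and let $\tau\ge1$ be the first positive time at which the walk is in $B$ or in layer $0$. Finally, put

$$a_j:=\int\varphi_{\sigma_j}(R_j(x))\,J_{v_j+\delta}(x)\,dx\ \in[1,e^d].$$

**LEMMA 3** *Let $k\ge1$, $|\xi|\le\Gamma h$ and $\max_ja_j\le A\le e^d$. Then:*

1. *$\int w_jJ_{k\delta}\,dx\le A$ for every $j$.*
2. *$\mathbb E\sum_{0\le i<\tau}f(s_i)\le\int f\,d\pi$ for all measurable $f\ge0$. In particular, $\mathbb E\tau\le(m+1)e^d$.*
3. *$\Pr(s_\tau\in B)\ge1/(Cm)$.*

**Proof:** Draw $\omega\sim\varphi_1$ and define $X_j$ by $R_j(X_j)=\sigma_j\omega$. By Theorem 2, $X_j$ has density $\varphi_{\sigma_j}(R_j)J_{v_j}$. With $\rho_j:=J_{v_j+\delta}/J_{v_j}$, we thus have $a_j=\mathbb E\rho_j(X_j)$. Log-convexity gives

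$$\frac{J_{k\delta}}{J_{v_j}}\le\rho_j^{1-\theta_j},\qquad\frac{J_{v_j}}{J_{(k-1)\delta}}\le\rho_j^{\theta_j}. \tag{10}$$

*Assertion 1.* By (10) and Jensen's inequality, $\int w_jJ_{k\delta}\,dx\le A^{\theta_j}a_j^{1-\theta_j}\le A$.

*Assertion 2.* The mass of layer $j$ is $\int w_jJ_{(k-1)\delta}\,dx\le A\le e^d$. For a set $W$ of states, $\Pr(s_i\in W,\ i<\tau)$ is at most the stationary mass of paths that start in layer $0$, avoid it at times $1,\dots,i$, and end in $W$. By reversibility, this equals the mass of paths that start in $W$ and first visit layer $0$ at time $i$. The sum over $i\ge0$ is at most $\pi(W)$.

*Assertion 3.* Let $\mathcal T$ be the transition operator. Let $g(s)$ be the probability of reaching $B$ before layer $0$ when starting from $s$. Then $g=0$ on layer $0$, $g=1$ on $B$, and $\mathcal Tg=g$ elsewhere. Consequently,

$$\Pr(s_\tau\in B)=\int(1-g)\,(I-\mathcal T)(1-g)\,d\pi=\sum_{j=0}^{m-1}\iint\big(g(j,z)-g(j+1,z')\big)^2c_j(z,z')\,dz\,dz', \tag{11}$$

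where

$$c_j(z,z'):=\tfrac12\varphi_{h_j}(z-z')\min\{\pi_j(z),\pi_{j+1}(z')\},\qquad h_j:=\beta\sigma_{j+1}.$$

We bound (11) from below by constructing a random path from layer $0$ to $B$. We work on the event $|\omega|\le2n$, which has probability at least $1/2$.

We claim that, for $|i-l|\le2$,

$$|R_i(X_l)-R_l(X_l)|+|\sigma_i-\sigma_l|\,|\omega|\le\frac{\beta\sigma_l}{2\Lambda^2}. \tag{12}$$

By (H1), $|X_l-\bar x|\le\Lambda|\theta_l\xi+\sigma_l\omega|\le2\Lambda\Gamma h$. By (H2), the first term in (12) is therefore at most

$$|\theta_i-\theta_l|\,(2\Lambda^2+1)\Gamma h\le12\Lambda^2\Gamma h/m .$$

This term vanishes unless $l\le m/2+1$, and in that case $h\le2\sigma_l$. The second term is at most $2n(e^{4\Gamma/m}-1)\sigma_l\le16n\Gamma\sigma_l/m$. The sum is at most $40n\Lambda^2\Gamma\sigma_l/m$, which is the right-hand side of (12).

For even $l$, let $z_l:=H(X_l)$. Then $(m,z_m)\in B$, because $\sigma_m|\omega|\le\eta h/2$. For even $j<m$, (H1) and (12) give

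$$|z_{j+2}-z_j|\le\Lambda^2|R_{j+2}(X_{j+2})-R_{j+2}(X_j)|\le\beta\sigma_j/2\le h_j .$$

Complete the path by setting $z_{j+1}:=z_j+\zeta_j$. Here $\zeta_j\sim\varphi_{h_j}$ is independent of $\omega$ and is conditioned on $|\zeta_j|\le2nh_j$.

Let $l$ be either of the even neighbors $j$ and $j+2$ of $j+1$. By (6), the conditional density of $z_{j+1}$ given $\omega$ is at most $C\varphi_{h_i}(z_{j+1}-z_l)$, where $i:=\min\{l,j+1\}$. Furthermore, $|z_{j+1}-z_l|\le3nh_j\le4n\beta\sigma_l$. Hence (H1) and (12) yield

$$|R_{j+1}(H^{-1}(z_{j+1}))-\sigma_l\omega|\le4n\beta\Lambda^2\sigma_l+\frac{\beta\sigma_l}{2\Lambda^2}\le\sigma_l .$$

Applying (6) again, and using $A^{2/m}\le e$, we get $\pi_l(z_l)\le C\pi_{j+1}(z_{j+1})$.

The density of $z_l$ is $f_l\pi_l$, where

$$f_l:=A^{-\theta_l}\,\big(J_{v_l}/J_{(k-1)\delta}\big)\circ H^{-1}.$$

For $0\le i<m$, let $p_i$ be the density of $(z_i,z_{i+1})$ restricted to the event $|\omega|\le2n$, and let $l$ be the even one of $i$ and $i+1$. The preceding estimates show that

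$$p_i(z_i,z_{i+1})\le Cf_l(z_l)\,c_i(z_i,z_{i+1}).$$

By (10) and Jensen's inequality,

$$\iint p_i^2/c_i\le C\,\mathbb Ef_l(z_l)\le C(a_l/A)^{\theta_l}\le C .$$

Along the path, $g$ goes from $0$ to $1$. Thus, by the Cauchy–Schwarz inequality and (11),

$$\frac12\le\sum_{i=0}^{m-1}\iint|g(i,z)-g(i+1,z')|\,p_i(z,z')\,dz\,dz'\le\big(Cm\Pr(s_\tau\in B)\big)^{1/2}.$$

This proves the last assertion. □

We can now bound the cost of Algorithm 1. Let $N_k(\bar x,\xi,h)$ be the expected number of evaluations made by $\mathrm{MOVE}_k(\bar x,\xi,h)$, including those of all inner calls. Let

$$\bar N_k(\bar x,h):=\int_{|\xi|\le\Gamma h}N_k(\bar x,\xi,h)\,\varphi_h(\xi)\,d\xi .$$

**THEOREM 3** *Suppose that (H1)–(H4) hold, and let $Q:=C_1(d+1)m^3$ for a suitable absolute constant $C_1$. For every $k\le\ell$ and $h>0$ there is $b_{k,h}\in\mathcal B(k\delta,h)$ such that, for all $\bar x$ and all $|\xi|\le\Gamma h$,*

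$$\bar N_k(\bar x,h)\le Q^{k+1}b_{k,h}(\bar x),\qquad N_k(\bar x,\xi,h)\le Q^{k+1}e^d. \tag{13}$$

The factor $e^d$ occurs only once in (13). A worst-case bound applied at each level would produce $e^{kd}$.

**Proof:** For $k=0$, (H3) implies that every iteration at least halves the left-hand side of (9). Hence at most $3\Gamma\le Q$ evaluations are made. By Lemma 2, any element of $\mathcal B(0,h)$ can serve as $b_{0,h}$.

Let $k\ge1$, and assume (13) for $k-1$. Fix $\bar x,\xi,h$. Let $A$ be the smallest of the numbers $1,e,\dots,e^d$ that is at least $\max_ja_j$. Then

$$A\le e(m+1)\,\bar a,\qquad\text{where }\ \bar a:=\frac1{m+1}\sum_{j=0}^ma_j. \tag{14}$$

We consider one trial with this parameter.

*The cost of a step.* By (9) for the inner calls, the state $(j,z,x)$ always satisfies

$$|H(x)-z|\le\eta\sigma_j. \tag{15}$$

The scale of the next step satisfies $\beta\sigma_j/2\le h'\le\beta\sigma_j$. By (8), it follows that $|H(x)-z|\le h'/\Lambda^2$. Given the past and $j'$, the displacement $z'-H(x)$ therefore has density at most $e\varphi_{h'}$. In addition, $|x-H^{-1}(z)|\le h'/\Lambda$. By the induction hypothesis and Lemma 2, the conditional expected cost of the step is at most

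$$e\,\bar N_{k-1}(x,h')\le e^2Q^k\,b_{k-1,h'}(H^{-1}(z))\le e^{d+2}Q^k. \tag{16}$$

*Comparison with the ideal walk.* Run the trial and the ideal walk with the same signs, the same vectors $\zeta$, and the same uniform variables for the acceptance tests. Say that a *fault* occurs if their acceptance decisions differ, or if a displacement is too large.

By (15) and (H1), the numbers $\ln w_j(x)$ and $\ln\pi_j(z)$ differ by at most $\Lambda^2\eta$. The same holds at the proposed state. As long as no fault has occurred, the next decisions therefore differ with probability at most $2\Lambda^2\eta$. By Markov's inequality applied to $e^{|\zeta|/(2h')}$, a displacement is too large with probability at most $2^ne^{-(\Gamma-1)/2}$. The same bound holds in Step 1 of the trial.

By (8), these two probabilities sum to at most $4e^{-7\Gamma/16}$. There are at most $S+1\le3e^{\Gamma/8}$ calls, so

$$\Pr(\text{fault})\le12e^{-5\Gamma/16}. \tag{17}$$

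*The probability of success.* Suppose that there is no fault, that $\tau\le S$, and that $s_\tau\in B$. Unless the trial has already succeeded, at time $\tau$ it has

$$|R_m(x)|\le\eta h/2+\Lambda^2\eta\sigma_m\le\eta h,$$

which is (9). By Lemma 3 and (8),

$$\Pr(\tau>S)\le(m+1)e^d/S\le2e^{-\Gamma/16}/m .$$

The right-hand side of (17) is at most $12e^{-\Gamma/4}/m$. If $C_0$ is large enough, these two losses together are less than half of the lower bound in Lemma 3. The trial therefore succeeds with probability at least $1/(Cm)$.

*The cost of the trial.* Step 1 has expected cost $\bar N_{k-1}(\bar x,h)\le Q^kb_{k-1,h}(\bar x)$. By (16), (17) and (8), the steps that follow a fault have total expected cost at most

$$12e^{-5\Gamma/16}\,S\,e^{d+2}Q^k\le CQ^k .$$

Every other step starts from a state $s_i$ of the ideal walk with $i<\tau$. By (16) and the second assertion of Lemma 3, these steps have total expected cost at most

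$$e^2Q^k\sum_{j=0}^m\sum_{h'}\int w_j\,b_{k-1,h'}\,J_{(k-1)\delta}\,dx. \tag{18}$$

Here $h'$ ranges over the one or two step scales available in layer $j$.

The function $\ln w_j$ is Lipschitz with constant $\Lambda/\sigma_j\le\Lambda\beta/h'=1/(8n\Lambda h')$. Thus the third assertion of Lemma 2 applies. Combined with the first assertion of Lemma 3, it gives

$$\int w_j\,b_{k-1,h'}\,J_{(k-1)\delta}\,dx\le4\int w_j\,J_{k\delta}\,dx\le4A .$$

By (14), the quantity (18) is at most $Cm^2Q^k\bar a$.

*Conclusion.* The trials with parameter $A$ are independent and identically distributed. By Wald's identity, their expected cost up to the first success is at most $Cm$ times the expected cost of one trial. Interleaving multiplies this by at most $d+1$. Hence, for a suitable $C_1$,

$$N_k(\bar x,\xi,h)\le C(d+1)m\,Q^k\big(b_{k-1,h}(\bar x)+m^2\bar a\big)\le Q^{k+1}\,\frac{b_{k-1,h}(\bar x)+\bar a}2. \tag{19}$$

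Both $b_{k-1,h}(\bar x)$ and $\bar a$ are at most $e^d$, so the second inequality in (13) follows.

For the first, average $a_j$ over $\xi\sim\varphi_h$:

$$\int a_j\,\varphi_h(\xi)\,d\xi=\int(\varphi_{\sigma_j}*\varphi_{\theta_jh})\big(G_{v_j}(x)-G_{v_j}(\bar x)\big)\,J_{v_j+\delta}(x)\,dx .$$

For every $j$, one of $\sigma_j$ and $\theta_jh$ equals $h$, and the other is at most $h$. As a function of $\bar x$, the right-hand side is therefore a local average of scale $h$ and level $v_j\le k\delta$. So the mean over $\xi$ of the fraction in (19) belongs to $\mathcal B(k\delta,h)$, and we take it as $b_{k,h}$. □

Our main result follows by balancing $Q^{\ell+1}$ against $e^{D/\ell}$.

**THEOREM 4** *Let $F$ satisfy (2), normalized so that $L=1$, and let $K=L/\mu$. For any $x^0\in\Re^n$, every iteration of Algorithm 2 terminates with probability one. Its expected number of evaluations of $F$, conditional on the earlier iterations, is at most $(2K)^{C\sqrt n}$. The iterates satisfy*

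$$\|r(x^{i+1})\|\le\tfrac12\|r(x^i)\|,\qquad\|x^i-x^*\|\le K\,2^{-i}\|r(x^0)\| .$$

*In particular, $\{x^i\}$ converges R-linearly to the solution of NCP($F$). For $1<\alpha<4$, $\{M_\alpha(x^i)\}$ converges to zero Q-linearly with ratio at most $\alpha/4$.*

**Proof:** By Lemma 1, Theorem 3 applies, and $n\le K^2$. With $\ell=\lceil\sqrt n\rceil$ we have

$$e^d\le e\,(32K^2)^{\sqrt n},\qquad Q\le(2K)^C .$$

Thus $Q^{\ell+1}e^d\le(2K)^{C\sqrt n}$.

Let $\varrho:=\|r(x^i)\|$ and $h:=|\xi^i|/n\le8K\varrho$. The call in Algorithm 2 is admissible because $n\le\Gamma$. Since $G_1=I+8Kr$ and $\eta\le1/4$, condition (9) gives

$$\|x^{i+1}+8K\,r(x^{i+1})-x^i\|\le2K\varrho,\qquad\|G_1(x^{i+1})-G_1(x^i)\|\le10K\varrho .$$

By (4), the second inequality implies $\|x^{i+1}-x^i\|\le2K\varrho$. The first then gives $8K\|r(x^{i+1})\|\le4K\varrho$, as claimed.

The bound on $\|x^i-x^*\|$ follows from (4). The assertion about $M_\alpha$ follows from Theorem 1. □

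When the determinant is constant, a single level is enough. Call a Lipschitz map $f$ *locally acyclic* if, for almost every $x$, the directed graph of nonzero entries of $\nabla f(x)$ has no cycles or loops. The graph need not be known, and it may change arbitrarily with $x$.

**COROLLARY 1** *Let $F(x)=x-f(x)$ satisfy (2), with $L$ not normalized, and let $f$ be locally acyclic. Then, from any point, the norm of the natural residual can be halved with an expected number of at most $(2K)^C$ evaluations of $F$.*

**Proof:** The matrix $\nabla F$ has unit diagonal almost everywhere, so $\mu\le1\le L\le K$. Let $G_u:=(1-u)I+ur$. The argument of Lemma 1 shows that $K\geq\sqrt n$ and

$$\|x-y\|/K\le\|G_u(x)-G_u(y)\|\le\sqrt2K\|x-y\| .$$

Hence (H1)–(H3) hold with $\Lambda\le(2K)^C$.

Almost everywhere, each row of $\nabla r$ is the corresponding row of $I$ or of $\nabla F$. Thus $\nabla G_u-I$ is nilpotent, and (H4) holds with $J_u\equiv1$ and $D=0$.

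Take $\ell=1$. If $r(x)\neq0$, the point $x^+:=\mathrm{MOVE}_1(x,-r(x),|r(x)|/n)$ satisfies $\|r(x^+)\|\le\eta\|r(x)\|$ by (9). By Theorem 3, its expected cost is at most $Q^2$. □

## 3. Concluding Remarks

We have shown that a derivative-free descent method for Lipschitz uniform P complementarity problems can converge linearly at an expected cost of $(2K)^{O(\sqrt n)}$ evaluations for each halving of the residual. The P-property was used twice. It keeps the homotopy uniformly invertible, and it makes the determinant log-convex along the homotopy. The second fact is what reduces the exponent from $n$ to $\sqrt n$.

The result concerns evaluation complexity in exact real arithmetic. The constants are large, and we do not propose the method for computation in its present form. We do not know whether a deterministic method can attain the same bound, or whether the complexity of the whole class (2) is polynomial in $K$.
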